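# On the Optimal Error Decay of Oversampled Undithered Uniform ADCs for Stationary Ergodic Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the acquisition of a bandlimited stationary ergodic signal with bounded power spectral density (PSD) by a linear time-invariant filter and a $b$-bit uniform analog-to-digital converter (ADC). The ADC saturates and uses neither dither nor feedback, and we assume no quantization noise model. We minimize the time-averaged mean squared error (TMSE) over the filter and the recovery rule, and show that the Gaussian input is the least favorable one. For this input, linear recovery has an error floor that no filter removes. With unrestricted recovery and oversampling ratio $r$, the minimal TMSE has exact order $r^{-2}$ for every fixed $b\ge2$. For $b=1$ it is $O(r^{-1})$, and no filter improves this order if the PSD is bounded away from zero on the whole Nyquist band. Both orders are attained by filters that amplify the band edge.

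## 1. Introduction

An acquisition system filters an analog signal, samples it, quantizes the samples, and estimates the signal from the result. Since amplitude resolution is expensive, a basic question is how far faster sampling can replace it.

Neuhaus, Shlezinger, Dörpinghaus, Eldar, and Fettweis [1] jointly optimized the pre-sampling filter and a linear recovery filter, refining the pulse-code modulation analysis of [2]. Their model uses dither and neglects overload. It yields a TMSE that depends on the input only through its PSD and decays as $1/r$ at every resolution. Their simulations, for $r\le2$, show even lower errors when the dither is switched off. This leaves open what an undithered, saturating ADC achieves with the best filter and the best recovery.

Several results bear on this question. The spectrum of the distortion of an undithered quantizer was analyzed in [3]. Lower bounds for linear encoders and linear decoders around a true quantizer were obtained for Gaussian vectors in [4]. Nonlinear recovery gives a squared error of order $r^{-2}$ for periodic signals with enough threshold crossings [5], and this order is optimal for periodic signals [6]. The upper bound extends to finite-energy signals whose crossings are assumed to form a stable sampling set [7]. A bounded signal can be recovered from one-bit data after an external waveform is added [8], again with squared error $O(r^{-2})$ [9]. Without such a waveform, the sign of a signal hides its non-real zeros [10], although certain bandpass signals remain identifiable up to scale [11]. Finally, linear mixing has been used to make memoryless sources look Gaussian to a quantizer [12], [13]. None of these works determines the optimum over the pre-sampling filter for unbounded stationary inputs and nonlinear recovery.

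In this work, we determine the order of this optimum for bounded, bandlimited PSDs, in the worst case over stationary ergodic inputs. Two bits suffice for the order $r^{-2}$, with no assumption on the crossings. One bit gives $O(r^{-1})$. Our main converse shows that the one-bit order is optimal among all time-invariant filters and all recovery rules, provided that the PSD is bounded away from zero on the Nyquist band.

Throughout, $j$ is the imaginary unit, $|F|$ is the measure or cardinality of a set $F$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript $S$ indicates dependence on the PSD.

## 2. System Model

### 2.1. Acquisition System

The input $x(t)$ is a real, zero-mean, strictly stationary, ergodic process with variance $\sigma^2>0$. Its PSD $S(f)$ is bandlimited and bounded by $S_{\max}$. Let $f_{\rm nyq}$ be the smallest number such that $S=0$ almost everywhere outside $(-f_{\rm nyq}/2,f_{\rm nyq}/2)$. Let $S_{\min}\ge0$ be the essential infimum of $S$ on this band.

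The pre-sampling filter is any measurable $H$ with $H(-f)=H^*(f)$ and $0<\int|H|^2S<\infty$. Its output $y=Hx$ is sampled at rate $f_s=1/T_s=rf_{\rm nyq}$ and quantized:
$$z[m]=q_b(y(mT_s)),\qquad m\in\mathbb Z .$$
Here $q_b$ is the saturating mid-rise quantizer with thresholds $i\Delta$, $|i|<2^{b-1}$, and outputs $\pm\Delta/2,\dots,\pm(2^b-1)\Delta/2$. The step $\Delta$ can be chosen freely, since it can be absorbed into $H$.

### 2.2. Problem Formulation

For a given filter, define
$$\mathrm{TMSE}(H)=\frac1{T_s}\int_0^{T_s}\mathbb E|x(t)-\Pi x(t)|^2\,dt. \tag{1}$$
For *unrestricted recovery*, $\Pi$ is the conditional expectation given the sequence $z$. For *linear recovery*, it is the projection onto the closed linear span of $z$, which corresponds to the best recovery filter. The infima of (1) over $H$ are denoted by $D_x(r,b)$ and $D_x^{\rm lin}(r,b)$, respectively. We use the subscript $\mathrm G$ for the Gaussian input with PSD $S$.

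## 3. Undithered ADC Based Acquisition System

### 3.1. Minimal TMSE

We first consider linear recovery, which is the architecture of [1].

**Proposition 1.** *For each $b$ there is $\mu_b>0$, with $\mu_1=\pi-3$, such that for all $r>0$,*
$$D^{\rm lin}_{\rm G}(r,b)\ge\frac{\mu_b}{1+\mu_b}\,\frac1{f_{\rm nyq}}\Big(\int\sqrt{S(f)}\,df\Big)^2 .$$

*Proof.* See Appendix B. ∎

A vanishing error therefore requires nonlinear recovery. Our main result describes what it achieves.

**Theorem 1.** *Let $S$ be bounded and bandlimited, and let $r\ge1$. For every $b\ge2$,*
$$c_S\,4^{-b}\,r^{-2}\le D_{\rm G}(r,b)\le C_S\,r^{-2}. \tag{2}$$
*For $b=1$,*
$$c\,S_{\min}f_{\rm nyq}\,r^{-1}\le D_{\rm G}(r,1)\le C\sigma^2\,r^{-1}. \tag{3}$$
*In particular, $D_{\rm G}(r,1)$ has exact order $r^{-1}$ if $S_{\min}>0$.*

*Proof.* See Appendix C for the upper bounds and Appendix D for the lower bounds. ∎

The phase of $H$ is irrelevant for Gaussian inputs, as it is in [1]. For other inputs, it can be used to approach the Gaussian performance.

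**Theorem 2.** *For every stationary ergodic input as in Section 2.1, every $r>0$, and every $b\ge1$,*
$$D_x(r,b)\le D_{\rm G}(r,b),\qquad D^{\rm lin}_x(r,b)\le D^{\rm lin}_{\rm G}(r,b).$$
*More precisely, for any $H$ and $\epsilon>0$, some filter with magnitude $|H|$ gives a TMSE for $x$ that is at most the Gaussian TMSE of $H$ plus $\epsilon$.*

*Proof.* See Appendix E. ∎

Thus the upper bounds in (2) and (3) hold for every such input, and both sides describe the worst case over these inputs. The phase of the filter may depend on the law of $x$.

### 3.2. Discussion

Our filters amplify a narrow band at the edge of the spectrum. This band acts as a carrier that forces frequent threshold crossings, and so takes the place of the external waveform in [8], [9]. For $b\ge2$, each swing of the carrier crosses three thresholds. The surplus of crossings bridges the intervals in which the carrier fades, and a single filter works for all $r$.

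For $b=1$ there is no surplus. Suppose the carrier has $\lambda$ times the power of the signal. The uncertainty in the crossing times then costs an error of order $\lambda/r^2$. The carrier also fades to the signal level for a fraction $1/\lambda$ of the time. The two losses balance at $\lambda=r$.

The converse shows that no other filter escapes this trade-off. It also shows that a carrier is necessary. Suppose that $S_{\min}>0$ and that a family of filters achieves a TMSE of $O(1/r)$ for the Gaussian input with $b=1$. By Lemma 5, the PSD $P$ of the ADC input, normalized to unit power, must then satisfy
$$\int(f^2-f_0^2)^2P(f)\,df=O(1/r),\qquad f_0^2=\int f^2P(f)\,df .$$
Every such family therefore turns the input into nearly a pure tone, whereas the filter of [1] flattens the spectrum.

Like [1], we allow non-causal filters and assume no analog noise. The converse does not cover external dither, feedback, or multi-branch front ends. We have not determined the sharp dependence on $b$ in (2), or the one-bit order when $S_{\min}=0$.

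## 4. Numerical Example

Consider a Gaussian input with a rectangular PSD, $\sigma^2=1$, and $b=1$. With the loading factor $\eta=2$ used in [1], the model of [1] predicts the TMSE $3/(r+3)$ for $r\ge1$.

By Proposition 1, an undithered ADC with linear recovery has a TMSE of at least $(\pi-3)/(\pi-2)\approx0.124$ for every filter. This exceeds the prediction for all $r\ge22$.

With the low-pass filter that [1] prescribes for this PSD, even unrestricted recovery has a floor, by Lemma 5 with $\omega=\pi/\sqrt3$. The decay $1/r$ is restored only when both the filter and the recovery are changed.

## 5. Conclusion

For bandlimited stationary ergodic inputs with bounded PSD, the Gaussian input is the hardest to acquire with an optimized filter and an undithered uniform ADC. With unrestricted recovery, its minimal TMSE has order $r^{-2}$ at every fixed resolution of two or more bits. With one bit, the order is $r^{-1}$ when the PSD is bounded away from zero on the Nyquist band.

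## Appendix A. Auxiliary Results

From now on, we rescale time so that $f_{\rm nyq}=1$ and $T_s=1/r$. Bandlimited Gaussian processes are taken with entire sample paths. We use three standard facts.

* **(F1)** Šidák's inequality [14]: centered jointly Gaussian variables satisfy $\mathbb P(|g_i|<\delta_i\ \forall i)\ge\prod_i\mathbb P(|g_i|<\delta_i)$.
* **(F2)** A ball of radius $\rho\sqrt k$ in $\mathbb R^k$ has volume at most $(2\pi e\rho^2)^{k/2}$, and hence standard Gaussian measure at most $(e\rho^2)^{k/2}$.
* **(F3)** Lagrange interpolation of $h$ at $M$ distinct nodes $t_i$ of an interval $I$ has error at most $\max_I|h^{(M)}|\prod_i|t-t_i|/M!$ at $t\in I$.

The next two lemmas hold for both types of recovery.

**Lemma 1.** *For fixed $H$, there is a function $0\le\mathcal E(f)\le1$ such that, for all $G\in L^2(S\,df)$, the TMSE in recovering $Gx$ from $z$ equals $\int|G|^2S\,\mathcal E$.*

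*Proof.* This TMSE is a quadratic form in $G$, lying between $0$ and $\int|G|^2S$. The instantaneous error is $T_s$-periodic, so the form is invariant under $G\mapsto e^{j2\pi f\tau}G$ for all real $\tau$. A bounded operator that commutes with all these modulations is a multiplication operator. ∎

**Lemma 2.** *Let $(x_k,y_k)$ and $(x,y)$ be jointly stationary, mean-square continuous pairs, where $(x,y)$ is Gaussian and $y\not\equiv0$. Suppose that the finite-dimensional laws of $(x_k,y_k)$ converge to those of $(x,y)$, and that $\mathbb Ex_k(0)^2\to\mathbb Ex(0)^2$. Let $\epsilon>0$. Then, for large $k$, $x_k$ can be recovered from the quantized samples of $y_k$ with a TMSE at most that of $(x,y)$ plus $\epsilon$. A sliding window of length independent of $k$ suffices.*

*Proof.* For $t\in[0,T_s)$, take the best estimator of $x(t)$ from $z[m]$, $|m|\le M$. By dominated convergence, its TMSE is within $\epsilon/2$ of the optimum for some $M$. It is a function of finitely many samples of $y$, bounded uniformly in $t$ and continuous outside a null set.

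Apply this estimator to $y_k$. Since $x_k(t)$ is bounded in $L^2$, the errors converge for each $t$, and so do their time averages. Extend the rule periodically in time. ∎

## Appendix B. Proof of Proposition 1

Rescale $H$ and $\Delta$ so that $P=|H|^2S$ has integral one. Let $c_k$, $k$ odd, be the coefficients of $q_b$ in the orthonormal Hermite basis. Then $q_b(y(t))$ has PSD $\sum_kc_k^2P^{*k}$, and its cross-spectrum with $x$ is $c_1HS$.

By the finite-window approximation in Lemma 2, it suffices to consider $\hat x(t)=T_s\sum_mg(t-mT_s)z[m]$ with $g$ bounded and compactly supported. Let $G$ be the Fourier transform of $g$, and put $u=c_1|G|\sqrt P$. Aliases contribute nonnegative terms to the TMSE. Dropping them gives
$$\mathrm{TMSE}\ge\int(\sqrt S-u)^2+\sum_{k\ge3}c_k^2\int|G|^2P^{*k}.$$

Let $\nu=P^{*(k-1)/2}$, which is an even probability density. Two applications of the Cauchy–Schwarz inequality give
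$$\int|G|^2P^{*k}=\int(|G|^2*\nu)(P*\nu)\ge\int\big((|G|\sqrt P)*\nu\big)^2\ge\frac2{k+1}\Big(\int|G|\sqrt P\Big)^2,$$
since the last convolution is supported in an interval of length $(k+1)/2$. This is a bandlimited counterpart of the Hadamard-power estimates in [4]. With $\mu=\sum_{k\ge3}2c_k^2/((k+1)c_1^2)$, we obtain
$$\mathrm{TMSE}\ge\Big(\int\sqrt S-\int u\Big)^2+\mu\Big(\int u\Big)^2\ge\frac\mu{1+\mu}\Big(\int\sqrt S\Big)^2 .$$

For $b=1$, the ratios $c_k^2/c_1^2$ are the Taylor coefficients of $\arcsin$, so $\mu=2\int_0^1\arcsin\rho\,d\rho-1=\pi-3$. For general $b$, $\mu$ is positive and continuous in $\Delta$. It tends to $\pi-3$ as $\Delta\to0$ or $\Delta\to\infty$, because the normalized quantizer tends to the sign function in mean square. Hence $\mu_b=\inf_\Delta\mu>0$. ∎

## Appendix C. Proof of Theorem 1: Upper Bounds

Take $\sigma=1$. Let $x_\beta$ be the component of $x$ in the band $1/2-\beta<|f|<1/2$. Its variance $\sigma_\beta^2$ is positive by the definition of $f_{\rm nyq}$, and it tends to zero as $\beta\to0$.

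### C.1. One bit

We may assume $r\ge2$. Choose the filter with output $y=x+\sqrt r\,x_\beta/\sigma_\beta$. As $\beta\to0$, the covariances of $(x,y)$ converge to those of the Gaussian model
$$y(t)=x(t)+B\cos(\pi t+\varphi).$$
Here $x,B,\varphi$ are independent, $\varphi$ is uniform, and $B$ has density $(B/r)e^{-B^2/2r}$. By Lemma 2, it suffices to treat this model.

**The sinusoid is determined by $z$.** Choose increasing integers $m_i$ with $\pi m_i/r\to0$ modulo $2\pi$. The covariance of $x$ vanishes at infinity. The relative frequency of positive values among the $z[m_i]$ therefore converges in mean square to $\Phi(B\cos\varphi)$, where $\Phi$ is the normal distribution function. The samples $z[m_i+1]$ likewise give $\Phi(B\cos(\varphi+\pi/r))$. These two numbers determine $(B,\varphi)$.

We may thus condition on $(B,\varphi)$. We claim that the conditional error is at most
$$C\big(\min\{1,B^{-3}\}+B^2/r^2\big). \tag{4}$$
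Since the density of $B$ is at most $B/r$ and $\mathbb EB^2=2r$, averaging (4) gives $C/r$. The claim is trivial unless $4\le B\le r$, which we now assume.

**Recovery from the crossings.** Averaging over time is equivalent to giving the sampling grid a known, uniformly distributed offset. After a shift of the origin, $y(t)=x(t)+B\sin\pi t$, the offset is still uniform, and we must estimate $x$ at one fixed time.

For $n\in\mathbb Z$, let $t_n$ be the first sampling time within distance $B^{-1/2}$ of $n$ whose output differs from the next output. Put $t_n=n$ if there is none. Define the jointly stationary sequences
$$\tau_n=t_n-n,\qquad v_n=-B\sin\pi t_n,\qquad\rho_n=v_n-x(n)-\tau_nx'(n).$$
Let $X_n=\max_{|t-n|\le1}(|x|+|x'|+|x''|)$. Each moment of $X_n$ is bounded by an absolute constant.

Suppose that $X_n<\sqrt B$. On both sides of $n$ there are samples at a distance between $B^{-1/2}/2$ and $B^{-1/2}$, and there the sinusoid dominates $x$. Hence a sign change occurs, and $|v_n-x(t_n)|=|y(t_n)|\le4B/r$. It follows that
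$$2B|\tau_n|\le|v_n|\le X_n+4,\qquad|\rho_n|\le4B/r+X_n\tau_n^2/2 .$$
If instead $X_n\ge\sqrt B$, then $|\rho_n|+|\tau_nx'(n)|\le CX_n$. Moreover, $\mathbb E[X_n^2;X_n\ge\sqrt B]\le CB^{-4}$. In root mean square, therefore,
$$\|\rho\|\le C(B/r+B^{-2}),\qquad\|\tau x'\|\le C/B.$$

Let $\partial$ be the digital filter with response $j2\pi f$ for $|f|<1/2$, and zero at $\pm1/2$. It has norm at most $\pi$ and maps $x(n)$ to $x'(n)$. The estimate $\hat x_n=v_n-\tau_n(\partial v)_n$ satisfies
$$\hat x_n-x(n)=\rho_n-\tau_n\big(\partial(\tau x'+\rho)\big)_n .$$
Since $|\tau_n|\le B^{-1/2}$, its root mean square error is at most $C(B/r+B^{-3/2})$. A fractional delay filter gives the same bound at every time. This proves (4). ∎

### C.2. Two or more bits

We use $y=x_\beta+\varepsilon x$ and only the thresholds $0,\pm\Delta$. Call $[n,n+1]$ *good* if $y(n)$ and $y(n+1)$ have opposite signs and magnitudes at least $2\Delta$. Let $I_L=[-L,L+1]$, and let $\mathcal G_L$ be the event that at most $L/10$ of its unit intervals are not good.

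**Lemma 3.** *For every $K>0$ there are $\beta,\varepsilon,\Delta>0$ such that $\mathbb P(\mathcal G_L^c)\le C_{S,K}e^{-KL}$ for all $L\ge1$.*

*Proof.* Let $u(t)$ be the real part of $e^{-j\pi t}$ times the analytic signal of $x_\beta$. It is stationary and Gaussian, with spectrum in $[-\beta,\beta]$, and $u(n)=(-1)^nx_\beta(n)$. Put $m=\lceil L/50\rceil$ and $\Delta=\eta/4$, with $\eta$ chosen below. Consider three events.

(i) *The process $u$ has at least $m$ zeros in $I_L$, and $\max_{I_L}|u|>\eta$.* As in the usual bounds on numbers of zeros [15], (F3) gives $\max|u|\le(150e)^m\max|u^{(m)}|$. For $2\pi\beta\le1$, we have $\mathbb E\max_{I_L}|u^{(m)}|\le(2L+2)(2\pi\beta)^m$. By Markov's inequality, the event has probability at most $C\eta^{-1}e^{-KL}$ once $\beta$ is small in terms of $K$. Fix such a $\beta$.

(ii) *At least $m$ integers of $I_L$ satisfy $|x_\beta(n)|\le\eta$.* The covariance matrix of any $m$ integer samples has trace $m\sigma_\beta^2$ and norm at most $S_{\max}$. It thus has $k\ge m\sigma_\beta^2/(2S_{\max})$ eigenvalues that are at least $\sigma_\beta^2/2$. By (F2), these samples are all small with probability at most $(4eS_{\max}\eta^2/\sigma_\beta^4)^{k/2}$. A union bound over at most $2^{2L+2}$ sets gives $Ce^{-KL}$ for small $\eta$. Fix such an $\eta$.

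(iii) *At least $m$ integers of $I_L$ satisfy $\varepsilon|x(n)|>\eta/2$.* We have $\mathbb E\exp\big(\sum_{n\in I_L}x(n)^2/(4S_{\max})\big)\le2^{L+1}$. The probability is therefore at most $Ce^{-KL}$ for small $\varepsilon$.

Outside these events, $u$ has fewer than $m$ zeros in $I_L$. A unit interval is good if it contains no zero of $u$ and no integer of type (ii) or (iii). Hence at most $5(m-1)<L/10$ intervals are not good. ∎

Let $\tilde y$ be a conditionally independent copy of $y$ given $z$, and put $h=y-\tilde y$. Let $\mathcal M$ be the time average of $\mathbb Eh(t)^2$, which is twice the TMSE for $y$. Since $|H|\ge\varepsilon$, Lemma 1 reduces our task to proving $\mathcal M\le C_Sr^{-2}$.

Lemma 1 also bounds the time average of $\mathbb Eh^{(k)}(t)^2$ by $\pi^{2k}\mathcal M$. Using $\max_Ig^2\le\int_I(2g^2+g'^2)$ for $|I|\ge1$, we get
$$\mathbb E\max_{I_L}|h^{(k)}|^2\le CL\,\pi^{2k}\mathcal M. \tag{5}$$

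**Nodes.** Fix $t\in[0,1]$ and $L\ge4$, and assume $\mathcal G_L$. Put $V=\Delta+\max_{I_L}|y'|+\max_{I_L}|\tilde y'|$, and suppose first that $V/r\le\Delta/4$.

Select the $L$ good intervals with the smallest $|n|$. In each of them, and for each $\theta\in\{0,\pm\Delta\}$, two consecutive samples of $y$ lie on different sides of $\theta$. The same samples of $\tilde y$ do as well. Take the earlier sampling time as a node. At this node, $|y-\theta|\le\Delta/4$ and $|h|\le V/r$.

This gives $3L$ nodes. Comparing the values of $y$ at the nodes and at the interval endpoints shows that the nodes are separated by $d=\Delta/(2V)$.

**The interpolant.** Seen from any node, the eight nearest other nodes are at distance at least $d$, and the $(8+k)$-th is at distance at least $k/6$. Each Lagrange basis polynomial is thus bounded at $t$ by
$$d^{-8}\,(6(L+1))^{3L}/(3L-9)!\,.$$
Hence the interpolant of $h$ is bounded at $t$ by $C_1^Ld^{-8}V/r$, where $C_1\ge1$ is absolute.

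**The remainder.** Put $L'=\lfloor L/10\rfloor+2$. The nodes in the $i$-th selected interval are within $(i+L')/2$ of $t$. Hence
$$\frac{\prod_i|t-t_i|}{(3L)!}\le8^{-L}\frac{(L!)^3}{(3L)!}\binom{L+L'}L^3\le CL^2\Big(\frac{1.4}6\Big)^{3L}.$$
Here we used $(3L)!/(L!)^3\ge27^L/(3L+1)^2$ and $\binom{L+L'}L\le1.1^L\,11^{L'}\le121\cdot1.4^L$.

By (F3), on $\mathcal G_L$,
$$|h(t)|\le\frac{C_1^LX_L}r+CL^2\Big(\frac{1.4}6\Big)^{3L}\max_{I_L}|h^{(3L)}|,\qquad X_L=Vd^{-8}+\frac{4V|h(t)|}\Delta. \tag{6}$$
The last term of $X_L$ makes (6) valid also when $V/r>\Delta/4$. Since $y$ and $\tilde y$ each have a fixed Gaussian law, $\mathbb EX_L^4$ grows at most polynomially in $L$, uniformly in $r$ and $t$.

**Conclusion.** Apply Lemma 3 with $K=4\log C_1+1$. Let $L_*$ be the least $L\ge L_0$ for which $\mathcal G_L$ holds, where $L_0$ is an absolute constant. Then $\mathbb P(L_*=L)\le C_Se^{-KL}$.

Square (6) at $L=L_*$, take expectations, and average over $t\in[0,1/r]$. For the first term, use the Cauchy–Schwarz inequality on each event $\{L_*=L\}$. For the second, drop the indicator of this event and use (5). This gives
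$$\mathcal M\le\frac{C_S}{r^2}+C\mathcal M\sum_{L\ge L_0}L^5\Big(\frac{1.4\pi}6\Big)^{6L}.$$
As $1.4\pi/6<1$, we can choose $L_0$ so that the last term is at most $\mathcal M/2$. ∎

## Appendix D. Proof of Theorem 1: Lower Bounds

Write $x=\sqrt S\,\xi$, where $\xi$ is Gaussian with unit PSD on $(-1/2,1/2)$. Fix a filter, put $A=H\sqrt S$, and rescale so that $\int|A|^2=1$. Lemma 1, applied to $\xi$, gives a function $\mathcal E$ with $\mathrm{TMSE}(H)=\int S\mathcal E$. Define
$$P_F=\int_F|A|^2,\qquad\omega^2=\int(2\pi f)^2|A|^2,\qquad v=\int\big(\omega^2-(2\pi f)^2\big)^2|A|^2 .$$

**Lemma 4.** *For each $a>0$ there is $c_a>0$ such that every symmetric set $F\subset(-1/2,1/2)$ with $|F|>a$ satisfies*
$$\int_F\mathcal E\ge c_a\min\{1,(4^br^2P_F)^{-1}\}.$$

**Lemma 5.** *Let $b=1$. If $\omega\le1$, then $\int\mathcal E\ge(e\pi r)^{-2/\pi}$. If $\omega>1$, then $\int\mathcal E\ge cv$.*

These lemmas imply the lower bounds. For (2), apply Lemma 4 to a set $F=\{S\ge s_0\}$ of positive measure, with $s_0>0$, and use $P_F\le1$.

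For (3), we need $\int\mathcal E\ge c/r$. If $\omega\le1$, this follows from Lemma 5. Otherwise, take $F=[-1/16,1/16]$, so that $v\ge P_F/2$. Use Lemma 5 if $P_F\ge1/r$, and Lemma 4 if $P_F<1/r$.

### D.1. Reduction to periodic signals

For $n=2N+1$, consider
$$y(t)=n^{-1/2}\sum_{|l|\le N}a_l\xi_le^{j2\pi lt/n}.$$
The $\xi_l$ are standard Gaussian Fourier coefficients with $\xi_{-l}=\xi_l^*$. Choose nonzero $a_l=a_{-l}^*$ with $\sum|a_l|^2=n$ such that the associated step functions converge to $A$ in $L^2$. We observe the quantized samples at the times $m/r\in[0,n)$.

Equip the $n$-dimensional space of real trigonometric polynomials with the norm $\|y\|^2=\sum|\xi_l|^2$. Then $y$ is a standard Gaussian vector in this space.

If $F$ is a symmetric finite union of intervals, the covariances converge to those of the stationary model. Lemma 2 and Parseval's identity then give
$$\int_F\mathcal E\ge\limsup_{n\to\infty}\frac1n\,\mathrm{mmse}\big((\xi_l)_{l/n\in F}\big), \tag{7}$$
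since the ends of the period contribute only $O(1)$ to the error. The periodic analogues of $P_F,\omega,v$ converge to these quantities, and we denote them by the same letters.

### D.2. Proof of Lemma 4

By approximation, assume that $F$ is a finite union of intervals. Let $u\in\mathbb R^k$ collect the orthonormal real coordinates belonging to $F$, where $k\ge an$ for large $n$. Reveal all other coordinates. The ADC output then partitions $\mathbb R^k$ into cells.

Let $\delta_m$ be the distance from $y(m/r)$ to the nearest threshold. Its density is at most $2^b$. The cell of $u$ contains $u+W$, where $W$ is the symmetric set of polynomials $h$ with frequencies in $F$ and $|h(m/r)|<\delta_m$ for all $m$.

Let $\gamma$ be the standard Gaussian measure, and put $\alpha=\min\{1,(2^br\sqrt{P_F})^{-1}\}$. By symmetry, scaling, and (F1),
$$\gamma(u+W)\ge e^{-\|u\|^2/2}\alpha^k\gamma(W/\alpha)\ge\alpha^k\exp\Big(-\frac{\|u\|^2}2-\sum_m\psi\Big(\frac{\delta_m}{\alpha\sqrt{P_F}}\Big)\Big).$$
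Here $\psi(s)=-\log(2\Phi(s)-1)$, which is integrable on $(0,\infty)$. The sum has expectation at most $C(rn+1)2^b\alpha\sqrt{P_F}\le Cn$. Hence, with probability at least $1/2$, the cell of $u$ has measure at least $e^{-Cn}\alpha^k$.

For each value of the revealed coordinates, there are at most $e^{Cn}\alpha^{-k}$ such cells. By (F2), the probability that $u$ lies in one of them and is estimated to within $\rho\alpha\sqrt k$ is at most $e^{Cn}(e\rho^2)^{k/2}$. This is below $1/4$ for a suitable $\rho=\rho(a)$. The mean squared error is therefore at least $\rho^2\alpha^2k/4$, and (7) completes the proof. ∎

### D.3. Proof of Lemma 5

Suppose first that $\omega\le1$. By Rice's formula [15], $y$ has on average $\omega/\pi$ zeros per unit time. Consecutive outputs thus differ with probability at most $\omega/(\pi r)$, and the entropy of the observation is at most $n(\pi^{-1}\log(e\pi r)+o(1))$. The Gaussian distortion-rate function $e^{-2R}$ and (7) give the first claim.

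Now let $1<\omega\le\pi$. We find, on average, at least $cnv$ pairs of non-real zeros close to the real axis. Moving these zeros does not change the sign of $y$. We then show that each pair costs a constant amount of squared error. All constants chosen below are absolute, and $n$ is large.

**Step 1: Fades produce non-real zeros.** The process $w=y''+\omega^2y$ has variance $v\le\pi^4$. The variables $y(0),y'(0),w(0)$ are independent, and
$$y(t)=y(0)\cos\omega t+y'(0)\frac{\sin\omega t}\omega+\int_0^t\frac{\sin\omega(t-u)}\omega\,w(u)\,du. \tag{8}$$
Let $\tau=2\pi q/\omega$, where $q$ is a large integer chosen in Step 3. By (8), $y(\tau)-y(0)$ has variance at most $\tau^2v$.

Put $Y=y/\sqrt v$. Say that a *fade* occurs at $0$ if
$$\eta^2\le Y(0)\le2\eta^2,\qquad|Y'(0)|\le\eta^2,\qquad2\le w(0)/\sqrt v\le3, \tag{9}$$
$$\max_{t\in\mathbb C,\,|t|\le1}|w(t)|\le K\sqrt v,\qquad|Y(\tau)-Y(0)|\le K\tau. \tag{10}$$
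Fades at other times are defined by translation.

For $\eta\le1/8$, the event (9) has probability at least $c\eta^4v$. Conditioning on any values in (9) multiplies the second moment of a linear functional of $y$ by at most $C$. Since $w^{(l)}(0)$ has variance at most $\pi^{2l}v$, Taylor expansion and Markov's inequality give (10) with conditional probability at least $1/2$. The required $K$ does not depend on $\eta$ or $q$.

At a fade, (8) bounds $Y$ by $C$ on the complex unit disc. Therefore
$$Y(t)=Y(0)+\frac{w(0)}{2\sqrt v}\,t^2+O(\eta^3),\qquad|t|\le4\eta.$$
Fix $\eta$ small enough that $Y>0$ on $[-4\eta,4\eta]$, that Rouché's theorem gives exactly two zeros in $|t|<2\eta$, and that
$$\eta^2\le|Y(t)|\le27\eta^2\qquad\text{for }2\eta\le|t|\le4\eta. \tag{11}$$
The two zeros form a non-real conjugate pair. By Cauchy's estimate, $|y'/y|\le C$ on $|t|=3\eta$.

Consider the sites $t_i=i\ell$ with $|t_i|\le n/4$, where $\ell$ is chosen in Step 3. Let $\Gamma_i$ be the circle $|t-t_i|=3\eta$. Let $J(y)$ be the set of sites with a fade, and put
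$$J'(y)=\{i:\max_{\Gamma_i}|Y|\le81\eta^2\}.$$
If $i\in J'(y)$, then $|y(t_i)|+|y'(t_i)|\le C\sqrt v$, which has probability at most $Cv$. Hence, for a sufficiently large constant $M$,
$$\mathbb E|J(y)|-\mathbb E|J'(y)|/M\ge cnv. \tag{12}$$

**Step 2: Factorization.** Put $s(t)=(n/\pi)\tan(\pi t/n)$. The relation
$$y(t)=\cos^{2N}(\pi t/n)\,p(s(t))$$
identifies trigonometric polynomials $y$ linearly with real polynomials $p$ of degree at most $2N$. On the rectangle $|\operatorname{Re}t|\le n/3$, $|\operatorname{Im}t|\le1$, we have
$$\tfrac12|t-t'|\le|s(t)-s(t')|\le5|t-t'|. \tag{13}$$

Let $\hat y$ be any estimator based on the signs. For a set $J$ of $k\ge1$ sites, define
$$\mathcal B_J=\{y:\ J(y)=J,\ \ |J'(y)|\le Mk,\ \ \|y-\hat y\|^2\le\epsilon k\}.$$
For $y\in\mathcal B_J$, write $p=RQ$ with $Q=\prod_{i\in J}Q_i$. Here $Q_i$ is the monic real quadratic whose roots correspond to the two zeros inside $\Gamma_i$.

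For monic $Q$ of degree $2k$ and $\deg R\le2N-2k$, the differential of $(R,Q)\mapsto RQ$ is the Sylvester matrix. In these coordinates, the Gaussian density is thus proportional to
$$\varrho(y)=|\mathrm{Res}(Q,R)|\,e^{-\|y\|^2/2}.$$
The map is injective on pairs for which all roots of $Q$, and no root of $R$, lie inside the curves $s(\Gamma_i)$, $i\in J$.

Fix $R$, and let $\mathcal S$ be the corresponding slice of $\mathcal B_J$. Since $Q$ is monic and positive on $\mathbb R$, all elements of $\mathcal S$ have the same signs. **Hence $\mathcal S$ lies in a ball of radius $\sqrt{\epsilon k}$.**

Call $h$ *admissible* if it corresponds to a polynomial $RV$ with $\deg V<2k$, and $|h|\le\eta^2\sqrt v/2$ on all $\Gamma_i$, $i\in J$. For $y\in\mathcal S$, the rational function $g=h/y=V/Q$ vanishes at $s=\infty$. By (11) and the maximum principle,
$$|g|\le1/2\quad\text{on and outside the curves }s(\Gamma_i),\ i\in J. \tag{14}$$
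In particular, all roots of $Q+V$ remain inside these curves.

The ratio of the resultants at $y+h$ and at $y$ is $\prod_{R(u)=0}(1+g(u))$. The function $\log(1+g)\,p'/p$ is $O(s^{-2})$ at infinity. The residue theorem, applied outside the curves, gives
$$\sum_{R(u)=0}\log(1+g(u))=-\sum_{i\in J}\frac1{2\pi j}\oint_{s(\Gamma_i)}\log(1+g)\,\frac{p'}p\,ds .$$
On $\Gamma_i$, the quantity $\frac d{dt}\log p(s(t))=y'/y+(2\pi N/n)\tan(\pi t/n)$ is bounded. The right-hand side is therefore $O(k)$, and
$$\varrho(y+h)\ge e^{-Ck}\varrho(y)\,e^{-\langle y,h\rangle-\|h\|^2/2}. \tag{15}$$

**Step 3: There are many admissible perturbations.** If $\mathcal S$ is nonempty, fix $y_0\in\mathcal S$ with factors $Q_i^0$. Put
$$h_i(t)=\frac{y_0(t)}{Q^0_i(s(t))},\qquad\phi_i(h)=h(t_i)-h(t_i+\tau),\qquad i\in J.$$
For $\ell\ge2(\tau+1)$, the bounds (9), (10), and (13) give
$$h_i(t_i)\ge\frac{\sqrt v}{100},\qquad|h_i(t_i+\tau)|\le\frac{C\sqrt v}\tau,\qquad\sum_{l\ne i}|\phi_i(h_l)|\le\frac{C\tau\sqrt v}{\ell^2},$$
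with $C$ independent of $q$ and $\ell$. Choose $q$, and then $\ell$, so that the last two bounds are at most $\sqrt v/400$. For $h=\sum_l\lambda_lh_l$, it follows that
$$\max_i|\phi_i(h)|\ge\frac{\sqrt v}{200}\max_l|\lambda_l| .$$
In particular, the $h_l$ span a space of dimension $k$.

On the circles, (11) and (13) give $|h|\le C\sqrt v\max_l|\lambda_l|$. Thus, for a small constant $c_0$, every element of the symmetric set
$$W=\{h\in\operatorname{span}(h_l):\ |\phi_i(h)|<c_0\sqrt v\ \text{ for all }i\in J\}$$
is admissible. Each $\phi_i$ has norm at most $\tau\sqrt v$. By (F1), $W$ has standard Gaussian measure at least $c^k$ in this space.

Integrate (15) over $h\in W$. By symmetry, $e^{-\langle y,h\rangle}$ can be replaced by $\cosh\langle y,h\rangle\ge1$. Hence
$$\int_W\varrho(y+h)\,dh\ge c^k\varrho(y).$$
Now integrate over $y\in\mathcal S$. For any $y_1$, the set $\{h\in W:y_1-h\in\mathcal S\}$ lies in a $k$-dimensional ball of radius $\sqrt{\epsilon k}$. Fubini's theorem and (F2) give
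$$\int_{\mathcal S}\varrho\le(C\epsilon)^{k/2}\int_{\mathcal S+W}\varrho .$$

Let $\mathcal B_J^+$ be the set of all $y+h$ with $y\in\mathcal B_J$ and $h$ admissible for the factor $R$ of $y$. It is a projection of a Borel set and hence Lebesgue measurable. Its slice at $R$ contains $\mathcal S+W$. Integrating over $R$ and using the injectivity from Step 2, we obtain
$$\mathbb P(\mathcal B_J)\le(C\epsilon)^{k/2}\,\mathbb P(\mathcal B_J^+). \tag{16}$$

**Step 4: The enlarged sets overlap little.** Suppose that $y+h=\tilde y+\tilde h$, where $y\in\mathcal B_J$, $\tilde y\in\mathcal B_{\tilde J}$, and the perturbations are admissible. On $\Gamma_i$ with $i\in\tilde J$, (14) and (11) give
$$|y|\le2|y+h|\le3|\tilde y|\le81\eta^2\sqrt v .$$
Hence $\tilde J\subset J'(y)$. A polynomial therefore belongs to at most $2^{Mk}$ of the sets $\mathcal B_J^+$ with $|J|=k$. By (16), for a sufficiently small constant $\epsilon$,
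$$\sum_{|J|=k}\mathbb P(\mathcal B_J)\le(C\epsilon)^{k/2}2^{Mk}\le4^{-k}.$$
Consequently,
$$\mathbb E\|y-\hat y\|^2\ge\epsilon\sum_{k\ge1}k\Big[\mathbb P\big(|J(y)|=k,\ |J'(y)|\le Mk\big)-4^{-k}\Big]\ge\epsilon\Big(\mathbb E|J(y)|-\frac{\mathbb E|J'(y)|}M-1\Big).$$
By (12) and (7), $\int\mathcal E\ge cv$. ∎

## Appendix E. Proof of Theorem 2

We follow the idea of dispersive filtering [12], using ergodicity in place of independence. Split $[0,1/2)$ into $M$ bands of width $1/T$, where $T=2M$. Let $U$ be the all-pass filter that delays the $l$-th band and its mirror image by $\tau_l$. The delays are uniform on $[0,K]$, and independent of each other and of $x$.

We show that the law of $Ux$, averaged over the delays, becomes Gaussian as $K\to\infty$ and then $M\to\infty$.

**Independence of the bands.** Take any real filter $G\in L^2(S\,df)$. Put $u=Gx$, and let $u_l$ be its band components. By the ergodic theorem,
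$$\mathbb Ee^{j(Uu)(0)}=\mathbb E\prod_l\frac1K\int_0^Ke^{ju_l(-t)}dt\ \longrightarrow\ \prod_l\mathbb Ee^{ju_l(0)}\qquad(K\to\infty).$$
The variances of the $u_l(0)$ sum to $\sigma_u^2=\int|G|^2S$. It remains to verify Lindeberg's condition as $M\to\infty$.

**Lindeberg's condition.** In terms of the spectral representation of $u$, write $u_l(0)=2\operatorname{Re}Z_l$ with $Z_l=\int_{l/T}^{(l+1)/T}dZ(f)$. Let $0\le\chi\le1$ be smooth, supported in $(0,1)$, and equal to one on $[\delta,1-\delta]$. Put
$$\tilde Z_l=\int\chi(Tf-l)\,dZ(f)=\frac1T\int u(t)\,\hat\chi(t/T)\,e^{-j2\pi lt/T}dt .$$
Since $u$ has a PSD, $\limsup_M\sum_l\mathbb E|Z_l-\tilde Z_l|^2\le2\delta\sigma_u^2$. As $\delta$ is arbitrary, it suffices to verify the condition for the $\tilde Z_l$.

Bessel's inequality on each interval of length $T$, followed by Minkowski's inequality, gives the standard square-function bound
$$\Big(\sum_l|\tilde Z_l|^2\Big)^{1/2}\le\sum_{m\in\mathbb Z}\max_{[m,m+1]}|\hat\chi|\,\Big(\frac1T\int_{mT}^{(m+1)T}u^2\Big)^{1/2}. \tag{17}$$
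By the ergodic theorem, the right-hand side converges in $L^2$ to $C_\chi\sigma_u$, where $C_\chi$ depends only on $\chi$. Hence $\sum_l|\tilde Z_l|^2$ is uniformly integrable.

Next, cover $[0,1/2]$ by finitely many open intervals such that the component of $u$ in each interval and its mirror image has standard deviation at most $\epsilon$. For large $M$, every band lies in one of these intervals. Applying (17) to these components shows that $\max_l|\tilde Z_l|\le2C_\chi\epsilon$ with probability tending to one. Thus $\max_l|\tilde Z_l|\to0$ in probability. Together with uniform integrability, this gives Lindeberg's condition.

**Conclusion.** The map $G\mapsto\mathbb Ee^{j(GUx)(0)}$ is $1$-Lipschitz on the separable space $L^2(S\,df)$. A diagonal argument therefore gives a sequence $(M,K)$ along which the finite-dimensional laws of $(Ux,HUx)$ converge to the Gaussian ones.

By Lemma 2, $Ux$ can then be recovered from the quantized samples of $HUx$ with a TMSE, averaged over the delays, of at most the Gaussian TMSE of $H$ plus $\epsilon$. Some fixed choice of delays does at least as well. For this choice, $|U|=1$ and Lemma 1 show that $x$ is recovered with the same TMSE as $Ux$. The argument applies to both types of recovery. ∎
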